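\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\relu}{\mathrm{relu}}
\providecommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{The limits of layerwise bounds on the local Lipschitz constants of ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how tight a layerwise local Lipschitz bound can be when the network that approximates a given function may be chosen freely. The answer is neither of the local Lipschitz constants in common use. It is a third quantity, which we call the parabolic Lipschitz constant. We prove that this constant is a lower bound, at any depth and width, for the method of Avant and Morgansen and for semidefinite certificates built recursively from local sector constraints. For a scalar function and one input ball, the lower bound is attained up to a universal factor. Our main result is a local universal approximation theorem: every Lipschitz function is approximated by a single ReLU network on which the unmodified layerwise method attains the parabolic constant at all inputs and all radii above a chosen resolution. The loss in value and in radius is polylogarithmic in the resolution and independent of the input dimension.
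\end{abstract}

\section{Introduction}

The simplest guarantee on the sensitivity of a neural network is the product of the spectral norms of its weight matrices \cite{Szegedy}. This product assigns one number to the whole input space, so it cannot report that a network is steep in one place and nearly flat in another. Local bounds are meant to provide that information.

Avant and Morgansen \cite{AM} gave a local bound which scales to AlexNet and VGG-16. They propagate a ball through the network and replace the norm of each weight matrix $A$ by $\norm{RAD}$, where $R$ contains secant slopes of the ReLUs and $D$ removes coordinates known to be zero. A related bound with binary masks is used for training in \cite{Huang}. More expensive methods combine quadratic constraints on the neurons in a semidefinite program, using global slope restrictions \cite{Fazlyab}, local sectors \cite{Yin}, or copositive multipliers \cite{Ebihara}.

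All of these bounds can be loose. The fault may lie with the weights, in which case another network with nearly the same outputs would remove it. It may instead lie with the method, in which case no training procedure or architecture can help.

For the global product, this question has recently been settled. Norm-constrained ReLU networks cannot exactly represent some simple functions \cite{Huster,Anil,Neumayer}. However, Goujon \cite{Goujon} proved that they approximate every $1$-Lipschitz map, and Murari, Furuya and Sch\"onlieb \cite{Murari} proved the same for several other architectures. These are the closest results to ours, and they control only the global constant. For output ranges, Baader, Mirman and Vechev \cite{Baader} constructed networks on which interval propagation is nearly tight for every input box. We know of no corresponding result for local Lipschitz bounds.

In this paper we show that the local question has a different answer. Consider the smallest $P$ such that
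\begin{multline}
\norm{f(u)-f(v)}\le P\Big(\norm{u-v}\\
+\tfrac{2}{\epsilon}\big(\norm{u-x_0}^2+\norm{v-x_0}^2\big)\Big)
\label{eq:parabolic}
\end{multline}
for all $u,v$ within distance $\epsilon$ of $x_0$. We prove three results about this constant.
\begin{itemize}
\item The layerwise bound of every network is at least the $P$ of that network. The same holds for every sector certificate, a class defined below (Theorem~\ref{thm:lower}). Since $P$ can be arbitrarily larger than the constant that these methods set out to bound, they have a limitation that no choice of network removes.
\item For a scalar function and one ball, there are arbitrarily accurate networks whose layerwise bound is within a universal factor of $P$ (Theorem~\ref{thm:one}).
\item One network can attain $P$ for all nominal inputs and all radii above a chosen resolution, up to polylogarithmic factors in value and radius (Theorem~\ref{thm:all}).
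\end{itemize}
Thus, when the network may be chosen, the inexpensive method of \cite{AM} is as strong as every sector certificate up to these factors. The constructions are existence results, and we do not bound the size of the networks.

Sections~\ref{sec:notation} and~\ref{sec:constants} give notation and definitions. Section~\ref{sec:lower} proves the lower bound, starting from a single ReLU. Section~\ref{sec:blocks} develops two building blocks, which we apply to one ball in Section~\ref{sec:one} and to all balls in Section~\ref{sec:all}. Section~\ref{sec:example} compares the methods on an example, and Section~\ref{sec:conclusion} lists open questions.

\section{Note about notation}\label{sec:notation}

Vectors carry the Euclidean norm and matrices the spectral norm. We write $\cB(x_0,\epsilon)$ for a closed ball. When two points are under discussion, $\Delta g$ denotes the difference between the values of $g$ at those points. The letter $C$ denotes a universal constant which may change from line to line.

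A network is a finite composition of affine layers and affine-ReLU layers $x\mapsto\relu(Ax+b)$. Max pooling layers are also allowed in the lower bound. The \emph{norm product} of a network without pooling is the product of the norms of its weight matrices.

\section{Lipschitz constants}\label{sec:constants}

\subsection{Three local constants}

\begin{dfn}
Let $f$ be continuous on $\cB=\cB(x_0,\epsilon)\subset\R^n$, with values in $\R^m$. Its \textbf{anchored} and \textbf{two-point} Lipschitz constants are
\begin{align*}
L_f(x_0,\epsilon)&=\sup_{u\in\cB,\ u\ne x_0}\frac{\norm{f(u)-f(x_0)}}{\norm{u-x_0}},\\
\Lip_f(x_0,\epsilon)&=\sup_{u,v\in\cB,\ u\ne v}\frac{\norm{f(u)-f(v)}}{\norm{u-v}}.
\end{align*}
Its \textbf{parabolic} Lipschitz constant $P_f(x_0,\epsilon)$ is the smallest $P$ for which \eqref{eq:parabolic} holds on $\cB$, or $\infty$ if there is none.
\end{dfn}

The anchored constant is the one studied in \cite{AM}.

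\subsection{Properties of the parabolic constant}

\begin{prp}\label{prp:basic}
We have $L_f/3\le P_f\le\Lip_f$. For continuous $f$ on $\R^n$, the constant $P_f(x_0,\epsilon)$ is non-decreasing in $\epsilon$ and lower semicontinuous in $x_0$. It is at least the norm of the Jacobian at $x_0$, if that exists.
\end{prp}
\begin{proof}
Setting $v=x_0$ in \eqref{eq:parabolic} gives $L_f\le3P_f$, and letting $u\to x_0$ gives the last claim. The inequality $P_f\le\Lip_f$ is immediate. Increasing $\epsilon$ adds pairs of points and decreases the right side of \eqref{eq:parabolic}. Finally, writing $u=x_0+u'$ and $v=x_0+v'$ expresses $P_f$ as a supremum of continuous functions of $x_0$.
\end{proof}

The next property follows from McShane's formula \cite{McShane}. It shows that a scalar function satisfying \eqref{eq:parabolic} is a Lipschitz function plus a remainder which is trapped between two parabolas.

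\begin{prp}\label{prp:split}
Let $\phi$ and $\omega\ge0$ be real functions on a set $\cX\subset\R^n$ with
$\abs{\phi(u)-\phi(v)}\le c\norm{u-v}+\omega(u)+\omega(v)$ for all $u,v$.
Then there is a $c$-Lipschitz function $z$ with $\abs{\phi-z}\le\omega$.
\end{prp}
\begin{proof}
Let $z(x)=\inf_v\{\phi(v)+\omega(v)+c\norm{x-v}\}$. Taking $v=x$ gives $z\le\phi+\omega$, and the hypothesis gives $z\ge\phi-\omega$. A finite-valued infimum of $c$-Lipschitz functions is $c$-Lipschitz.
\end{proof}

The third property allows us to work with smooth functions.

\begin{prp}\label{prp:smooth}
Let $f:\R^n\to\R^m$ be $1$-Lipschitz and let $0<\eta\le1$. There are smooth $1$-Lipschitz functions $\tilde f$, arbitrarily close to $f$ in the uniform norm, such that
\[
P_{\tilde f}(x_0,\epsilon)\le3\max\{\eta,P_f(x_0,2\epsilon)\}
\]
for all $x_0$ and all $\epsilon\ge\eta$.
\end{prp}
\begin{proof}
Convolve $f$ with a standard mollifier supported in $\cB(0,\delta)$, where $\delta\le\eta/2$. Translate so that $x_0=0$, and let $\lambda$ denote the maximum in the statement. Averaging \eqref{eq:parabolic} gives, for $u,v\in\cB(0,\epsilon)$,
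\[
\norm{\Delta\tilde f}\le\lambda\Big(\norm{u-v}+\tfrac2\epsilon(\norm u^2+\norm v^2+2\delta^2)\Big).
\]
This suffices if either point has norm at least $\delta$.

The second derivatives of $\tilde f$ are bounded by $c_n/\delta$, where $c_n$ depends only on the mollifier. Apply the last display to a step of length $\delta^{3/2}$ from a point of $\cB(0,\delta)$. It shows that the Jacobian at that point has norm at most
$\lambda(1+14\sqrt\delta/\eta)+c_n\sqrt\delta$.
Since $\lambda\ge\eta$, this is at most $3\lambda$ for small $\delta$, uniformly in $x_0$ and $\epsilon$. This handles the remaining pairs.
\end{proof}

\subsection{The layerwise bound}

We recall Algorithm~1 of \cite{AM}. It maintains a nominal vector $h$, a radius $\rho$, and a diagonal binary matrix $D$, which start at $x_0$, $\epsilon$, and $I$. At an affine-ReLU layer with rows $a_i^T$, it computes $y_i=a_i^Th+b_i$ and $\bar y_i=y_i+\rho\norm{Da_i}$, and forms the diagonal matrix $R$ with entries
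\[
r_i=\frac{\relu(\bar y_i)-\relu(y_i)}{\bar y_i-y_i},
\]
with $r_i=0$ if $\bar y_i=y_i$. The \emph{factor} of this layer is $\norm{RAD}$, and the next $D$ keeps the coordinates with $\bar y_i>0$. An affine layer has factor $\norm A$ and resets $D$ to $I$. A max pooling layer has its global Lipschitz constant as factor, and removes a coordinate if its whole window was removed. After each layer, $\rho$ is multiplied by the factor.

\begin{dfn}
The \textbf{layerwise bound} $B_F(x_0,\epsilon)$ of a network $F$ is the product of the factors of its layers.
\end{dfn}

It is proved in \cite{AM} that $L_F\le B_F$. It is also proved there that, for every input in the ball, each hidden vector is within distance $\rho$ of its nominal value and vanishes in the coordinates removed by $D$.

We will use two direct consequences of the definition. First, $\norm{RAD}\le\norm{RA}\le\norm A$. Second, if $y_i<0$ and the current radius is at most $\rho$, then
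\begin{equation}
1-r_i^2\ge1-r_i\ge\min\Big\{1,\frac{\abs{y_i}}{\rho\norm{a_i}}\Big\}.
\label{eq:credit}
\end{equation}

\section{A lower bound for sector certificates}\label{sec:lower}

\subsection{A single ReLU}

Consider a ReLU with nominal input $y_0$, on an interval of half-width $w>\abs{y_0}$ centered at $y_0$. Let $\mu=\abs{y_0}/w$. The slopes of the secants through $y_0$ lie in the \emph{sector}
\[
[\alpha,\beta]=\begin{cases}[0,1-\mu],&y_0\le0,\\ [\mu,1],&y_0>0.\end{cases}
\]
For any two inputs $y,y'$, let $\Delta y=y-y'$ and $\Delta z=\relu(y)-\relu(y')$, and define
\[
S(y,y')=(\Delta z-\alpha\Delta y)(\beta\Delta y-\Delta z).
\]
This can be negative when neither input is nominal. The following lemma bounds such a violation by the slack in the two anchored constraints.

\begin{lem}\label{lem:relu}
(a) If $\abs{y-y_0}\le w$, then $S(y,y_0)\ge0$.

(b) If $y$ and $y'$ are within $w/2$ of $y_0$, then
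\[
S(y,y')\ge-\frac{2\abs{\Delta y}}{w}\big(S(y,y_0)+S(y',y_0)\big).
\]

(c) For all $y,y'$, we have $(\Delta z)^2+\frac{2\beta}{\beta-\alpha}S(y,y')\le\beta^2(\Delta y)^2$.
\end{lem}
\begin{proof}
In (c), the right side minus the left side equals $\frac{\beta+\alpha}{\beta-\alpha}(\beta\Delta y-\Delta z)^2$.

Since $\relu(-y)=\relu(y)-y$, negating $y_0,y,y'$ leaves $S$ unchanged. For (a) and (b) we may therefore assume that $y_0\le0$, and after scaling that $w=1$. With $t=y-y_0$ we have
\[
S(y,y_0)=\mu\,\relu(t-\mu)\,(1-t),
\]
which gives (a). For (b), assume $y\ge y'$. Then $0\le\Delta z\le\Delta y$ and $\Delta z\le\relu(t-\mu)$. Since $t\le1/2$,
\[
S(y,y')\ge-\mu\,\Delta y\,\Delta z\ge-2\,\Delta y\,S(y,y_0).
\]
Together with (a) for $y'$, this proves (b).
\end{proof}

\subsection{Sector certificates}

Number the ReLUs of a network $1,\dots,\nu$ in order of evaluation. Let $y_i(x)$ be the input to neuron $i$, and let $y_{\nu+1}=F$.

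\begin{dfn}\label{dfn:sector}
Let $g_1,\dots,g_{\nu+1}\ge0$. Call neuron $i$ \emph{unstable} if $\abs{y_i(x_0)}<g_i\epsilon$. For such a neuron, let $S_i(u,v)$ denote $S(y_i(u),y_i(v))$ with nominal input $y_i(x_0)$ and $w=g_i\epsilon$. The numbers $g_k$ form a \textbf{sector certificate} of value $g_{\nu+1}$ if there are multipliers $c_{ki}\ge0$ such that
\begin{equation}
\norm{\Delta y_k}^2+\sum_{\text{unstable }i<k}c_{ki}S_i(u,v)\le g_k^2\norm{u-v}^2
\label{eq:sector}
\end{equation}
for all $k$ and all $u,v\in\cB(x_0,\epsilon)$.
\end{dfn}

Setting $v=x_0$ and using Lemma~\ref{lem:relu}(a), induction on $k$ gives
\begin{equation}
\norm{y_k(u)-y_k(x_0)}\le g_k\norm{u-x_0}.
\label{eq:sound}
\end{equation}
Hence the value bounds $L_F$, and the stable neurons are linear on the ball.

A semidefinite program establishes \eqref{eq:sector} as a matrix inequality. It replaces stable neurons by linear maps, and treats $u-v$ and the output increments of the unstable neurons as free variables. The inequality then holds for every pair $u,v$, even though the usual argument needs only $v=x_0$. The definition requires that the intervals of the hidden neurons be certified in the same way as the output.

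\begin{prp}\label{prp:special}
The layerwise bound is the value of a sector certificate.
\end{prp}
\begin{proof}
Let $h_l$ be the output of layer $l$, and let $B_l$ be the product of the first $l$ factors. For a neuron in layer $l$, set $g_i=B_{l-1}\norm{Da_i}$. If it is unstable then $r_i$ is the upper end $\beta$ of its sector. Otherwise $\Delta z_i=r_i\Delta y_i$ on the ball.

Sum Lemma~\ref{lem:relu}(c) over the layer and use $\Delta h_{l-1}=D\Delta h_{l-1}$. For some $c_i\ge0$, this gives
\[
\norm{\Delta h_l}^2+\sum_ic_iS_i(u,v)\le\norm{RAD}^2\norm{\Delta h_{l-1}}^2.
\]
Affine and pooling layers satisfy the corresponding inequality without the sum. By induction, $\norm{\Delta h_l}^2$ plus a non-negative combination of the $S_i$ from layers up to $l$ is at most $B_l^2\norm{u-v}^2$. This is \eqref{eq:sector} for the output. For a hidden neuron, combine it with $\abs{\Delta y_i}\le\norm{Da_i}\norm{\Delta h_{l-1}}$.
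\end{proof}

\subsection{Network-wide lower bound}

\begin{thm}\label{thm:lower}
For every network $F$, every sector certificate on $\cB(x_0,\epsilon)$ has value at least $P_F(x_0,\epsilon)$. In particular,
\[
P_F(x_0,\epsilon)\le B_F(x_0,\epsilon).
\]
\end{thm}
\begin{proof}
Translate so that $x_0=0$, and fix $u,v$ in the ball with $\norm u\ge\norm v$. Let
\[
H=\norm{u-v},\qquad Q=\tfrac2\epsilon(\norm u^2+\norm v^2).
\]
We must show that $\norm{\Delta F}\le g_{\nu+1}(H+Q)$.

If $\norm u>\epsilon/2$, then $Q\ge\frac2\epsilon(\epsilon^2/4+\norm v^2)\ge2\norm v$. Hence $\norm u+\norm v\le H+Q$, and \eqref{eq:sound} finishes this case.

Now let $\norm u\le\epsilon/2$. If $g_k=0$, then $\Delta y_k=0$ by \eqref{eq:sound}. We may therefore assume that $g_{\nu+1}>0$, and define
\[
\Theta=\max_{k:\,g_k>0}\norm{\Delta y_k}/g_k.
\]
By \eqref{eq:sound}, Lemma~\ref{lem:relu}(b) applies to every unstable neuron, and it gives
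\[
-S_i(u,v)\le\tfrac{2\Theta}{\epsilon}\big(S_i(u,x_0)+S_i(v,x_0)\big).
\]
Inequality \eqref{eq:sector} at the pair $(u,x_0)$ gives $\sum_ic_{ki}S_i(u,x_0)\le g_k^2\norm u^2$, and the same holds for $v$. Substituting into \eqref{eq:sector} at the pair $(u,v)$ yields
\[
\norm{\Delta y_k}^2\le g_k^2(H^2+\Theta Q).
\]
Thus $\Theta^2\le H^2+\Theta Q$, which implies $\Theta\le H+Q$.
\end{proof}

Note that no constant in this argument depends on the depth. As a by-product, every number already computed by the method of \cite{AM} also certifies the two-point estimate \eqref{eq:parabolic}.

\section{Building blocks}\label{sec:blocks}

\subsection{Approximation with a global bound}

We need a weak form of the global universality theorem of \cite{Goujon}. We include a short proof for completeness. Its use of one auxiliary register for many copies of the input is borrowed from the transducers of quantum computing \cite{BJY}.

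\begin{lem}\label{lem:global}
Let $g$ be a $c$-Lipschitz map on a compact subset of a Euclidean space, and let $c'>c$. Then $g$ is a uniform limit of networks with norm product at most $c'$.
\end{lem}
\begin{proof}
Scale so that $c'=1$. Since all the maps involved are then $1$-Lipschitz, it suffices to approximate $g$ on a finite net $x_1,\dots,x_p$. For $a\ne b$, let
\[
\gamma_{ab}=\norm{x_a-x_b}^2-\norm{g(x_a)-g(x_b)}^2>0.
\]
Choose $\alpha>0$ so small that all the numbers $\beta_{ab}=(\gamma_{ab}-2(p-1)\alpha^2)/(4\alpha)$ are positive.

Let $u_a$ be a vector indexed by ordered pairs. For each $b\ne a$ it has entry $\beta_{ab}$ at $(a,b)$ and entry $-\alpha$ at $(b,a)$, and its other entries are zero. With $u_a^+=\relu(u_a)$, we have
\begin{multline*}
\norm{u_a-u_b}^2-\norm{u_a^+-u_b^+}^2\\
=2(p-1)\alpha^2+4\alpha\beta_{ab}=\gamma_{ab}.
\end{multline*}
The points $(x_a,u_a^+)$ and the points $(g(x_a),u_a)$ therefore have the same mutual distances. So an affine map of norm at most one takes the former to the latter. Following it by a ReLU on the second block gives a $1$-Lipschitz map $T$ with $T(x_a,u_a^+)=(g(x_a),u_a^+)$.

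The network makes $k$ copies of its input and appends a register initialized to zero. It applies $T$ to each copy in turn, always with the same register, and then averages the $k$ results. Copying has norm $\sqrt k$ and averaging has norm $1/\sqrt k$, so the norm product is at most one. Had the register started at $u_a^+$, the output at $x_a$ would be exact. The actual error is thus at most $\norm{u_a^+}/\sqrt k$.

Finally, a coordinate that must bypass a ReLU is given a large bias, which is subtracted afterwards. This is exact on the compact set and changes no norm.
\end{proof}

\subsection{A stage that halves the bound}

Our networks carry a state with two parts $h(x)$ and $e(x)$, which are continuous functions on a compact set $\cX$. A stage keeps $h$ and halves $e$. We want the layerwise bound to be halved as well at chosen nominal inputs, although $h$ has not shrunk.

The mechanism is a collection of neurons that are just barely inactive at those inputs. By \eqref{eq:credit}, such a neuron reduces the bound in proportion to its margin. If its input grows only quadratically as $x$ moves away, it causes a much smaller loss of distance between actual states. Lemma~\ref{lem:global} can then repair that loss cheaply.

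\begin{dfn}
A \textbf{probe} is a function $s_j=a_j^Th+c_j^Te+b_j$ which is non-negative on $\cX$ and has $\norm{(a_j,c_j)}\le4$. It comes with a threshold $\theta_j>0$ and a weight $w_j>0$. We denote its linear part by $\dot s_j=a_j^T\dot h+c_j^T\dot e$.

A finite family of probes has \textbf{cost} $\kappa$ if, for all $x,x'\in\cX$,
\begin{equation}
\sum_{j:\,\min\{s_j(x),s_j(x')\}<\theta_j}\hspace{-1.5em}w_j(\Delta\sqrt{s_j})^2\le\kappa(\norm{\Delta h}^2+\norm{\Delta e}^2).
\label{eq:cost}
\end{equation}
It \textbf{covers} $(x_0,\rho)$ if $\rho\ge\max_j\theta_j$ and, for all vectors $\dot h,\dot e$,
\begin{equation}
\sum_{j:\,s_j(x_0)\le\theta_j/2}w_j\dot s_j^2\ge64\rho(\norm{\dot h}^2-\kappa\norm{\dot e}^2).
\label{eq:cover}
\end{equation}
\end{dfn}

\begin{lem}\label{lem:stage}
Consider a family of probes of cost $\kappa\in(0,1/64]$. For every $\xi>0$, there are $\xi'>0$ and a network with norm product at most $2^{64\kappa}$ that have the following properties. Suppose that the nominal input to the network is within $\xi'$ of $(h(x_0),e(x_0))$ for some $x_0\in\cX$. Then:

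(a) the nominal output is within $\xi$ of $(h(x_0),e(x_0)/2)$;

(b) if the family covers $(x_0,\rho)$ and the incoming radius is at most $\rho$, the product of the factors of the network is at most $2^{72\kappa}/2$, for any incoming $D$.
\end{lem}
\begin{proof}
Let $\Phi_\gamma=(h,\gamma e)$. Choose a large integer $k\ge2$, and set $\tau=2^{-1/k}$ and $t=1-\tau^2$, so that $kt\le2\ln2$. We go from $\Phi_1$ to $\Phi_{1/2}$ in $k$ steps, each of which takes some $\Phi_\gamma$ to $\Phi_{\tau\gamma}$.

\emph{The layer.} Let $T=\mathrm{diag}(I,\tau I)$ and $v_j=(a_j,c_j/\gamma)$, so that $\norm{v_j}\le8$. A step begins with one affine-ReLU layer $\Lambda$, whose input we denote by $\Phi$. For each probe, it has a neuron with input
\[
\sqrt{tw_j/\theta_j}\,\big(v_j^T\Phi+b_j-\theta_j\big).
\]
Its other rows form the positive square root of
\[
T^2-t\sum_j(w_j/\theta_j)v_jv_j^T,
\]
which exists when $k$ is large. These rows get biases large enough to keep them active on $\Phi_\gamma(\cX)$. The weight matrix of the layer satisfies $A^TA=T^2$, so $\norm A\le1$.

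\emph{Loss of distance.} For two points of $\cX$, the squared distance between their images under $\Lambda\circ\Phi_\gamma$ equals
\begin{equation}
\norm{\Delta\Phi_{\tau\gamma}}^2-t\sum_j\frac{w_j}{\theta_j}\Big[(\Delta s_j)^2-(\Delta\relu(s_j-\theta_j))^2\Big].
\label{eq:loss}
\end{equation}
A bracket vanishes if both values of $s_j$ are at least $\theta_j$. Otherwise write these values as $a^2\le b^2$ with $a,b\ge0$, and let $c=\min\{b,\sqrt{\theta_j}\}$. Since $(b+a)(c-a)\le(b-a)(c+a)$, the bracket is at most
\[
2(b^2-a^2)(c^2-a^2)\le2(b-a)^2(c+a)^2\le8\theta_j(b-a)^2.
\]
By \eqref{eq:cost} and $\tau\gamma\ge1/2$, the quantity \eqref{eq:loss} is at least $(1-32\kappa t)\norm{\Delta\Phi_{\tau\gamma}}^2$.

It follows that $\Phi_{\tau\gamma}(x)$ is a well-defined function of $\Lambda(\Phi_\gamma(x))$, with Lipschitz constant at most $(1-32\kappa t)^{-1/2}<\exp(32\kappa t)$. We complete the step with a network from Lemma~\ref{lem:global} that approximates this function within $\xi'$ and has norm product at most $\exp(32\kappa t)$.

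The $k$ steps together have norm product at most $2^{64\kappa}\le2$. Between steps, the error in the nominal state is therefore at most $2(k+1)\xi'$. We choose $\xi'$ so that this is less than $\xi$ and less than every $\theta_j/32$. This proves (a).

\emph{The factors.} In the setting of (b), the radius entering each step is at most $2\rho$. If $s_j(x_0)\le\theta_j/2$, the actual nominal state satisfies $v_j^T\Phi+b_j-\theta_j\le-\theta_j/4$. So \eqref{eq:credit} gives $1-r_j^2\ge\theta_j/(64\rho)$.

Take a unit vector $(\dot h,\dot e)$ and apply \eqref{eq:cover} to $(\dot h,\dot e/\gamma)$. We obtain
\begin{align*}
\norm{RA(\dot h,\dot e)}^2
&\le\norm{\dot h}^2+\tau^2\norm{\dot e}^2-t(\norm{\dot h}^2-4\kappa\norm{\dot e}^2)\\
&\le\tau^2+4\kappa t\le\tau^2\exp(8\kappa t).
\end{align*}
The $k$ layers $\Lambda$ thus contribute at most $\tau^k\exp(4\kappa kt)\le2^{8\kappa}/2$. The remaining layers contribute at most $2^{64\kappa}$.
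\end{proof}

Whenever we compose stages below, we choose their tolerances backwards, starting from the last stage.

\section{Tight networks for one ball}\label{sec:one}

For a continuous function $f$ on $\cB(x_0,\epsilon)$, define the best attainable layerwise bound by
\[
B^*_f=\lim_{\xi\downarrow0}\ \inf\big\{B_F(x_0,\epsilon):\ \textstyle\sup_{\cB}\norm{F-f}\le\xi\big\}.
\]

\begin{thm}\label{thm:one}
There is a universal constant $C$ such that, in every dimension and for every continuous $f:\cB(x_0,\epsilon)\to\R$,
\[
P_f(x_0,\epsilon)\le B^*_f\le C\,P_f(x_0,\epsilon).
\]
The same holds if $B_F$ is replaced by the infimum of the values of all sector certificates for $F$.
\end{thm}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} to a fixed pair $u,v$ and let $\xi\to0$. By Proposition~\ref{prp:special}, it suffices to prove the upper bound for $B_F$.

The cases $P_f=0$ and $P_f=\infty$ are trivial. By adding a first and a last affine layer, we may assume that $x_0=0$, $\epsilon=1$, and $P_f=1$. Proposition~\ref{prp:split} gives a $1$-Lipschitz $z$ with $\abs{f-z}\le2\norm x^2$.

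Approximate $f-z$ uniformly by a Lipschitz function, clip it to $\pm2\norm x^2$, and multiply it by a cutoff near the origin. This gives a Lipschitz function $h$, arbitrarily close to $f-z$, with $\abs h\le2\norm x^2$ and with $h=0$ on $\cB(0,\delta)$ for some $\delta\in(0,1)$. Its Lipschitz constant may be very large.

Let $E(x)=(x,z(x),\norm x^2)$, which is $\sqrt6$-Lipschitz on the ball. For a sufficiently large power of two $\sigma$, Lemma~\ref{lem:global} approximates the state $(h,\sigma E)$ with norm product at most $3\sigma$. We now halve $\sigma$ repeatedly until it equals $\sigma_0=2^{20}$.

In the stage with $e=\sigma E$, we use the two probes
\[
s_\pm=\pm h+4\norm x^2\in\big[2\norm x^2,\,6\norm x^2\big],
\]
with threshold $\delta^2/2$ and weight $192\sigma$. To check \eqref{eq:cost}, suppose that $s_\pm(x)$ is below the threshold, so that $\norm x<\delta/2$. If $\norm{x'}\le\delta$, then $\abs{\Delta\sqrt{s_\pm}}\le2\norm{\Delta x}$. Otherwise $\norm{x'}\le2\norm{\Delta x}$, and both square roots lie in $[0,\sqrt6\norm{x'}]$. In both cases $(\Delta\sqrt{s_\pm})^2\le24\norm{\Delta x}^2$. Since $\norm{\Delta e}\ge\sigma\norm{\Delta x}$, the family has cost $\kappa_\sigma=9216/\sigma$.

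Both probes vanish at the origin, and $\dot s_+^2+\dot s_-^2\ge2\dot h^2$. So they cover $(0,6\sigma)$. Summing over the stages gives $72\sum\kappa_\sigma\le72\cdot9216/\sigma_0<1$. By Lemma~\ref{lem:stage} and induction, the accumulated bound, which equals the radius, is at most $6\sigma$ on reaching each state $(h,\sigma E)$.

Finally, $h+z$ is a linear function of $(h,\sigma_0E)$ with norm at most $\sqrt2$. The resulting network has $B_F\le9\sigma_0$.
\end{proof}

\section{Tight networks for all balls}\label{sec:all}

The network in Theorem~\ref{thm:one} is designed for one ball. We now construct a network that serves all balls at once. The difficulty is that the set where $f$ has small slope need not be convex, and $f$ can take very different values at nearby points of that set. In general, no single slowly varying function $z$ approximates $f$ on all of it.

We resolve this by wrapping the values of $f$ around circles of many radii, in the spirit of the multiscale embeddings of \cite{Assouad}. On a small circle, large differences in $f$ are invisible, and a single $z$ does exist. A larger circle is then controlled by comparing it with the circle of half its radius. The following lemma treats the small circles.

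\begin{lem}\label{lem:fine}
Let $f:\R^n\to\R^m$ be smooth, let $\cX$ be compact, and let $\lambda,r>0$. Suppose that
\[
G=\{p\in\cX:\ P_f(p,r)\le\lambda\}
\]
is nonempty. Define $d(x)=\min\{\mathrm{dist}(x,G),r\}$ and $q=\lambda d^2/r$. Then there is $\delta>0$ with the following property. For every $\phi:\cX\to[-\lambda r,\lambda r]$ with $\abs{\Delta\phi}\le\norm{\Delta f}$, there is a $6\lambda$-Lipschitz $z$ such that $\abs{\phi-z}\le8q$, and $\phi=z$ wherever $d\le\delta$.
\end{lem}
\begin{proof}
By Proposition~\ref{prp:basic}, $G$ is compact and the Jacobian of $f$ has norm at most $\lambda$ on it. Choose $\delta<r/2$ so that $f$ is $2\lambda$-Lipschitz on $\cB(p,2\delta)$ for all $p\in G$. Let $\omega=8q$ where $d>\delta$, and $\omega=0$ elsewhere.

Take $u,v\in\cX$ with $d(u)\ge d(v)$, and let $H=\norm{u-v}$. By Proposition~\ref{prp:split}, it suffices to show that $\abs{\Delta\phi}\le6\lambda H+\omega(u)$. If $H\ge r/2$ or $d(u)\ge r/2$, this follows from $\abs{\Delta\phi}\le2\lambda r$.

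Otherwise, let $p\in G$ be nearest to $v$. Then $\norm{v-p}\le d(u)$ and $\norm{u-p}\le H+d(u)<r$, so \eqref{eq:parabolic} gives
\[
\abs{\Delta\phi}\le3\lambda H+6q(u).
\]
This suffices if $d(u)>\delta$. It also suffices if $d(u)\le H$, because then $6q(u)\le3\lambda H$. In the remaining case $H<d(u)\le\delta$, so both points lie in $\cB(p,2\delta)$ and $\abs{\Delta\phi}\le2\lambda H$.
\end{proof}

\begin{thm}\label{thm:all}
There is a universal constant $C$ for which the following holds. Let $f:\R^n\to\R^m$ be $1$-Lipschitz, let $\cX\subset\R^n$ be compact with diameter at most one, and let $0<\eta\le1/2$. Define
\[
K_1=C\sqrt m\,\log^3(1/\eta),\qquad K_2=C\sqrt m\,\log^7(1/\eta).
\]
For every $\xi>0$, there is a network $F$ with $\norm{F-f}\le\xi$ on $\cX$ such that
\begin{equation}
B_F(x_0,\epsilon)\le K_1\max\{\eta,\ P_f(x_0,K_2\epsilon)\}
\label{eq:main}
\end{equation}
for all $x_0\in\cX$ and all $\epsilon\in[\eta,1]$.
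\end{thm}
\begin{proof}
After decreasing $\eta$, we may assume that $\eta=2^{-N}$, where the integer $N$ exceeds a sufficiently large universal constant. By Proposition~\ref{prp:smooth}, we may assume that $f$ is smooth. Both reductions change only $C$. Let $M=\sqrt m\,N^3$, and let $K\ge1$ be a power of two, to be fixed in Step~5.

\emph{Step 1: The state.} For each output coordinate $f_k$ and each $\ell\in\{1,1/2,\dots,\eta^2\}$, define the \emph{circle}
\[
h_{k,\ell}=\ell\big(\cos(f_k/\ell),\ \sin(f_k/\ell)\big).
\]
Let $h$ be the list of all circles. Since $\abs{\Delta f_k}\le1$ on $\cX$, the circles with $\ell=1$ give the first inequality in
\begin{equation}
\tfrac12\norm{\Delta f}\le\norm{\Delta h}\le\sqrt{2N+1}\,\norm{\Delta f}.
\label{eq:bilip}
\end{equation}

We use slope levels $\lambda\in\{1,1/2,\dots,2\eta\}$ and radii $r\in\{K,K/2,\dots,K\eta\}$. Let $G_{\lambda,r}$ be the set from Lemma~\ref{lem:fine}, and ignore the pairs for which it is empty. Call a circle \emph{small} for $(\lambda,r)$ if $\ell\le\lambda r$. The circles with $\ell=\eta^2$ are always small.

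Lemma~\ref{lem:fine} gives a function $q_{\lambda,r}$, and a function $z_{\lambda,r,i}$ for each coordinate $h_i$ of a small circle. We call these the \emph{features} of level $\lambda$. Each is $6\lambda$-Lipschitz, and the total number of features is at most $J=CmN^3$.

Let $E(x)$ consist of $x$ followed by all features, each divided by $6\lambda\sqrt J$, where $\lambda$ is its level. Then
\[
\norm{\Delta x}\le\norm{\Delta E}\le\sqrt2\,\norm{\Delta x}.
\]
There is one stage for each level $\lambda$, in decreasing order, and it uses $e=M\lambda E$. In that stage, every feature of level $\lambda$ equals a coordinate of $e$ multiplied by
\[
\beta=6\sqrt J/M\le CN^{-3/2}.
\]

\emph{Step 2: The probes.} Fix $\lambda$. The probes of the first kind are
\begin{equation}
s=\pm(h_i-z_{\lambda,r,i})+16q_{\lambda,r},
\label{eq:first}
\end{equation}
for each radius $r$ and each coordinate $h_i$ of a circle that is small for $(\lambda,r)$. They have weight $\lambda r/N^2$ and satisfy $8q\le s\le24q$. We choose their thresholds so small that such a probe can be below its threshold only where $d\le\delta/2$. Here $q$, $d$, and $\delta$ belong to the pair $(\lambda,r)$.

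For the second kind, let $\zeta$ be $2\pi$ divided by a large power of two. For each circle with $\ell>\eta^2$ and each angle $\vartheta\in[0,2\pi)$ that is a multiple of $\zeta/\ell$, we use
\begin{equation}
s=\ell(1-\cos\psi)(2\pm\sin\psi),\qquad\psi=f_k/\ell-\vartheta,
\label{eq:second}
\end{equation}
with weight $\ell/N^2$ and threshold $\zeta^2/\ell$. Expanding gives
\begin{equation}
s=2\ell-2\ell\cos\psi\pm\big(\ell\sin\psi-\tfrac\ell2\sin2\psi\big),
\label{eq:expand}
\end{equation}
which is affine in $(h_{k,\ell},h_{k,\ell/2})$.

Both kinds have coefficient vectors of norm at most $4$ when $N$ is large. All thresholds can be made as small as we wish without affecting the estimates below.

\emph{Step 3: The cost.} Suppose that a probe \eqref{eq:first} is below its threshold at $x$. If $d(x')\le\delta$, then $\sqrt s=4\sqrt{\lambda/r}\,d$ at both points. Otherwise $d(x')\le2\norm{\Delta x}$, and both values of $\sqrt s$ lie in $[0,\sqrt{24\lambda/r}\,d(x')]$. In either case
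\[
(\Delta\sqrt s)^2\le96(\lambda/r)\norm{\Delta x}^2.
\]
The stage has at most $CmN^2$ such probes. Their contribution to \eqref{eq:cost} is at most
\[
Cm\lambda^2\norm{\Delta x}^2\le CN^{-6}\norm{\Delta e}^2.
\]

For a probe \eqref{eq:second}, we have $\sqrt s=\sqrt{2\ell}\,\abs{\sin(\psi/2)}\sqrt{2\pm\sin\psi}$, and so $(\Delta\sqrt s)^2\le C(\Delta f_k)^2/\ell$. Also $s\ge2\ell\psi^2/\pi^2$ when $\psi$ is reduced to $[-\pi,\pi]$. At any one point, each circle therefore has at most five angles whose probes are below the threshold. Summing over circles and using \eqref{eq:bilip}, these probes contribute at most
\[
C\norm{\Delta f}^2/N\le C\norm{\Delta h}^2/N.
\]
The stage thus has cost $\kappa=C_1/N\le1/64$, where $C_1\ge1$ is universal.

\emph{Step 4: Coverage.} Let $x_0\in G_{\lambda,r}$. The probes \eqref{eq:first} for this $r$ vanish at $x_0$. For each $k$, choose a multiple $c_k$ of $\zeta$ within $\zeta/2$ of $f_k(x_0)$. For each circle that is not small, the two probes \eqref{eq:second} with $\vartheta\equiv c_k/\ell$ modulo $2\pi$ satisfy $s(x_0)\le3\zeta^2/(8\ell)$. All of these probes therefore appear in \eqref{eq:cover}, each with weight at least $\lambda r/N^2$.

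Given $(\dot h,\dot e)$, let $a_{k,\ell}$ and $b_{k,\ell}$ be the radial and tangential components of $\dot h_{k,\ell}$ at the angle $c_k/\ell$. By \eqref{eq:expand}, the chosen probes of the second kind have linear parts
\[
-2a_{k,\ell}\pm(b_{k,\ell}-b_{k,\ell/2}).
\]
Let $\dot e_i$ be the coordinate of $\dot e$ that corresponds to $z_{\lambda,r,i}$. Cross terms cancel when we sum over the two signs. So the left side of \eqref{eq:cover} is at least $\lambda rV/N^2$, where
\begin{multline*}
V=\sum_{i\text{ small}}(\dot h_i-\beta\dot e_i)^2\\
+\sum_k\sum_{\ell>\lambda r}\big(a_{k,\ell}^2+(b_{k,\ell}-b_{k,\ell/2})^2\big).
\end{multline*}

The small circles contribute at most $2V+2\beta^2\norm{\dot e}^2$ to $\norm{\dot h}^2$. For any other circle, $b_{k,\ell}$ is the tangential component on the largest small circle plus at most $2N$ of the differences in $V$. Applying the Cauchy--Schwarz inequality and summing over $k$ and $\ell$ gives
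\[
\norm{\dot h}^2\le CN^2V+CN\beta^2\norm{\dot e}^2\le CN^2V+\kappa\norm{\dot e}^2
\]
for large $N$. Hence, for a universal $C_2$, the stage covers
\begin{equation}
\Big(x_0,\ \frac{\lambda r}{C_2N^4}\Big)\quad\text{for every }x_0\in G_{\lambda,r},
\label{eq:covered}
\end{equation}
provided that all thresholds are at most $\eta^2/(C_2N^4)$.

\emph{Step 5: The network.} The first part of $F$ approximates $(h,ME)$. By \eqref{eq:bilip} and Lemma~\ref{lem:global}, it can have norm product at most $2M$. Next come the $N$ stages from Lemma~\ref{lem:stage}. By \eqref{eq:bilip}, $f$ is a $2$-Lipschitz function of the final state, and the last part of $F$ approximates that function with norm product at most $3$. Sufficiently small tolerances give $\norm{F-f}\le\xi$.

Let $C_3=2^{72\kappa N}=2^{72C_1}$, and let $K$ be the smallest power of two with $K\ge2C_2C_3MN^4$. Fix $x_0\in\cX$ and $\epsilon\in[\eta,1]$. One of our radii satisfies $K\epsilon\le r<2K\epsilon$. Let $p=P_f(x_0,r)$.

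We claim that Lemma~\ref{lem:stage}(b) applies at every level $\lambda\ge p$. Suppose that it applied at all earlier levels. Then the radius entering level $\lambda$ is at most
\[
2C_3M\lambda\epsilon\le\frac{\lambda r}{C_2N^4}.
\]
Since $x_0\in G_{\lambda,r}$, the claim follows from \eqref{eq:covered} by induction.

Each of these levels supplies a factor $1/2$, and the product of these factors is at most $\max\{\eta,p\}$. At the other levels we use the norm product. Altogether,
\[
B_F(x_0,\epsilon)\le6C_3M\max\{\eta,\ P_f(x_0,2K\epsilon)\},
\]
which is \eqref{eq:main}.
\end{proof}

Note that the accuracy $\xi$ is independent of the resolution $\eta$ and does not enter $K_1$ or $K_2$. Since $P_f\le\Lip_f$, the theorem also gives
\[
B_F(x_0,\epsilon)\le K_1\max\{\eta,\ \Lip_f(x_0,K_2\epsilon)\}
\]
in terms of the usual two-point constant. Other diameters and global Lipschitz constants are handled by scaling.

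\section{Comparison of methods}\label{sec:example}

A function with two neurons separates the three constants. For $0<s\le1/4$, let
\[
f(x)=s^{-2}\big(\relu(x-s)-\relu(x-s-s^3)\big),
\]
with $x_0=0$ and $\epsilon=1$. This function rises from $0$ to $s$ on the interval $[s,s+s^3]$, so $L_f\le1$ and $\Lip_f=s^{-2}$.

The endpoints of that interval give $P_f\ge1/(5s)$. Any two points at which $f$ differs include one of magnitude at least $s$, which gives $P_f\le1/(2s)$. Table~\ref{tab:compare} lists the consequences.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
\textbf{Method} & \textbf{Best bound}\\
\midrule
norm product \cite{Szegedy} & $s^{-2}$\\
binary masks \cite{Huang} & $s^{-2}$\\
layerwise bound \cite{AM} & of order $s^{-1}$\\
sector certificates & of order $s^{-1}$\\
\midrule
true anchored constant of $f$ & at most $1$\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{Best bounds over networks of any size, in the limit as the networks converge uniformly to $f$ on the ball.}
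\label{tab:compare}
\end{table}

The first two methods bound the two-point constant, and Lemma~\ref{lem:global} shows that they can attain it. The next two rows follow from Theorem~\ref{thm:one}. The fractional entries of $R$ in \cite{AM} therefore give an unbounded advantage over binary masks, even when each method is allowed its best network. However, no network brings any of these methods within a constant factor of the anchored constant.

\section{Conclusion}\label{sec:conclusion}

We have identified the parabolic Lipschitz constant as the quantity that governs layerwise local bounds. No sector certificate goes below it. The layerwise method attains it up to a universal factor for a scalar function on one ball. It also attains it on all balls above a chosen resolution simultaneously, up to polylogarithmic factors in value and radius and a factor $\sqrt m$ for $m$ outputs.

Several questions remain. We do not know whether the logarithms or the factor $\sqrt m$ in Theorem~\ref{thm:all} are necessary, and we have not optimized the constants, which are large. We also have not determined which functions admit small networks with these properties, or whether training can find them. Finally, Theorem~\ref{thm:lower} does not cover certificates with non-homogeneous constraints, such as those of \cite{Ebihara}, or certificates that split the input ball. Any method that is to approach the anchored constant must use information beyond Definition~\ref{dfn:sector}.

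\begin{thebibliography}{99}

\bibitem{Szegedy} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus, ``Intriguing properties of neural networks,'' in \emph{ICLR}, 2014.

\bibitem{AM} T. Avant and K. A. Morgansen, ``Analytical bounds on the local Lipschitz constants of ReLU networks,'' arXiv:2104.14672, 2021.

\bibitem{Huang} Y. Huang, H. Zhang, Y. Shi, J. Z. Kolter, and A. Anandkumar, ``Training certifiably robust neural networks with efficient local Lipschitz bounds,'' in \emph{NeurIPS}, 2021.

\bibitem{Fazlyab} M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas, ``Efficient and accurate estimation of Lipschitz constants for deep neural networks,'' in \emph{NeurIPS}, 2019.

\bibitem{Yin} H. Yin, P. Seiler, and M. Arcak, ``Stability analysis using quadratic constraints for systems with neural network controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.

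\bibitem{Ebihara} Y. Ebihara, X. Dai, V. Magron, D. Peaucelle, and S. Tarbouriech, ``Local Lipschitz constant computation of ReLU-FNNs: Upper bound computation with exactness verification,'' arXiv:2310.11104, 2023.

\bibitem{Huster} T. Huster, C.-Y. J. Chiang, and R. Chadha, ``Limitations of the Lipschitz constant as a defense against adversarial examples,'' arXiv:1807.09705, 2018.

\bibitem{Anil} C. Anil, J. Lucas, and R. Grosse, ``Sorting out Lipschitz function approximation,'' in \emph{ICML}, 2019.

\bibitem{Neumayer} S. Neumayer, A. Goujon, P. Bohra, and M. Unser, ``Approximation of Lipschitz functions using deep spline neural networks,'' arXiv:2204.06233, 2022.

\bibitem{Goujon} A. Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,'' arXiv:2611.37762, 2026.

\bibitem{Murari} D. Murari, T. Furuya, and C.-B. Sch\"onlieb, ``Universal approximation by 1-Lipschitz networks: The vector-valued case,'' arXiv:2612.03560, 2026.

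\bibitem{Baader} M. Baader, M. Mirman, and M. Vechev, ``Universal approximation with certified networks,'' in \emph{ICLR}, 2020.

\bibitem{McShane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, pp. 837--842, 1934.

\bibitem{BJY} A. Belovs, S. Jeffery, and D. Yolcu, ``Taming quantum time complexity,'' \emph{Quantum}, vol. 8, 2024.

\bibitem{Assouad} P. Assouad, ``Plongements lipschitziens dans $\R^n$,'' \emph{Bull. Soc. Math. France}, vol. 111, pp. 429--448, 1983.

\end{thebibliography}
\end{document}
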